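# The Optimal Approximation Ratios of Single-Offer Budget-Feasible Auctions Beyond Submodular Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study budget-feasible procurement auctions that make at most one price offer to each of $n$ sellers and then choose the winners among those who accepted. Zhang et al. (NeurIPS 2026) showed that this format achieves a constant approximation for submodular valuations. We determine its optimal approximation ratio for XOS valuations in two settings, for both social welfare and the buyer's value.

If the order of the sellers does not depend on their responses, the optimal ratio is $\Theta(\log n/\log\log n)$. The upper bound needs no prior, works for every order, and covers all subadditive valuations. If the auction may choose whom to approach next, and the costs are independent with known distributions, the optimal ratio is exponentially smaller: $\Theta(\log\log n/\log\log\log n)$. The auction attaining this bound makes the sellers' acceptances imitate a noisy transmission of an optimal solution. Both lower bounds hold for randomized auctions with unlimited computation and known i.i.d. costs.

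## 1 Introduction

In budget-feasible procurement [17], a buyer with valuation $f$ hires sellers whose costs are private and pays them at most $B$ in total. Clock auctions [14] suit this problem because a seller only has to accept or reject prices. However, they may return to the same seller many times.

Zhang et al. [18] recently showed that submodular valuations do not require this repetition. Their auction visits the sellers in an arbitrary order, names one price to each, and obtains a constant approximation to the regularized welfare benchmark. Thus, for submodular valuations, one yes-or-no answer per seller is as useful as a full bid, up to a constant factor.

Many valuations are not submodular. A buyer who will carry out the best of several alternative plans has an XOS valuation, that is, a maximum of additive functions. Sealed bids still give a constant approximation to the optimal value for this class [4]. We ask what is lost by allowing only one offer per seller. The loss turns out to be unbounded, and its size depends sharply on whether the auction can adapt the order of its offers.

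**Table 1:** Approximation ratios of single-offer auctions.

| Work | Valuation | Order | Costs | Ratio |
|---|---|---|---|---|
| Zhang et al. [18] | Monotone submodular | Arbitrary | Prior-free | $8.52$ |
| Theorem 5.1 | Subadditive | Arbitrary | Prior-free | $O(\log n/\log\log n)$ |
| Theorem 6.1 | XOS | Any fixed order | Known i.i.d. | $\Omega(\log n/\log\log n)$ |
| Theorem 5.2 | XOS | Adaptive | Known independent | $O(\log\log n/\log\log\log n)$ |
| Theorem 6.2 | XOS | Adaptive | Known i.i.d. | $\Omega(\log\log n/\log\log\log n)$ |

### 1.1 Our Contributions

- In the format of [18], we show that the optimal randomized ratio for both XOS and subadditive valuations is $\Theta(\log n/\log\log n)$. This remains the answer if the costs are i.i.d. from a known distribution and the auctioneer chooses the order in advance.
- For independent costs and XOS valuations, we show that choosing the order adaptively improves the ratio to $O(\log\log n/\log\log\log n)$.
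- We prove that this last ratio is optimal among all single-offer auctions.

Our auctions are truthful, individually rational and budget-feasible, and they leave the buyer a non-negative surplus, for every outcome of their coins. The results concern the information that one offer can elicit. We do not claim polynomial running time, and we have not optimized constants.

### 1.2 Technical Overview and Novelty

The rule of [18] prices a seller by its marginal value. For an XOS valuation, the right price depends on which additive function will turn out to be affordable, and about $\log n$ price scales are plausible. Guessing a scale gives a logarithmic ratio. Our first auction improves on this through a dichotomy. Either much of the optimum lies at a few scales, which can be searched for, or most of it is cheap enough to be overpaid.

Our second auction imagines that a good solution $T$ of a fictitious instance is sent through a noisy channel. The channel announces a random fraction of $T$, mixed with false announcements. The auction randomizes its offers so that real acceptances reproduce the distribution of these announcements. The sellers who accept then contain a comparable fraction of some good solution, although the auction never commits to one.

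This imitation fails where earlier announcements make a member of $T$ much more likely than a real acceptance. Our key lemma shows that a small amount of noise prevents this for most of $T$. Hiding a solution in noise and resampling it is an idea from proofs of the spread lemma [1, 15], and the lemma's proof uses a weighted form of Csiszár's sum identity [7].

Both lower bounds use random samplers (cf. [19]) to ensure that an auction can concentrate its offers on only polynomially many of exponentially many plans.

## 2 Related Work

For submodular valuations, Deng et al. [9] study welfare maximization without a payment budget, and Cui et al. [8] and Zhang et al. [18] add the budget. Eden et al. [10] study welfare for additive valuations. Han and Lu [12] obtain ratio $3.796$ for monotone submodular value, using a screening offer and one further offer.

Beyond submodularity, Bei et al. [4] give a constant-ratio sealed-bid mechanism for XOS valuations and prove that one exists for subadditive valuations. Neogi et al. [16] obtain $O(\log\log n)$ for the latter class with polynomially many demand queries. The closest upper bound to our first one is the deterministic $O(\log n/\log\log n)$ clock auction of Balkanski et al. [2], which makes repeated offers.

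Posted-price mechanisms also make one offer per seller, but must hire everyone who accepts. Balkanski and Hartline [3] study them under independent priors. Charalampopoulos et al. [6] prove an $\Omega(\log n/(\log\log n)^2)$ lower bound for XOS valuations that are revealed online, with irrevocable hiring. That bound does not apply here, since our valuation is known and our winners are chosen at the end.

Our search over price scales resembles the improving bandits problem [5]. Our fixed-order lower bound is related in spirit to adaptivity gaps for stochastic probing [11].

## 3 Preliminaries

There is a set $N$ of $n\ge2$ sellers with private costs $c(v)\ge0$, a budget $B>0$, and a known monotone valuation $f$ with $f(\emptyset)=0$. The valuation is *subadditive* if $f(X\cup Y)\le f(X)+f(Y)$. It is *XOS* if it is the maximum of finitely many non-negative additive functions, called *clauses*. Monotone submodular functions are XOS, and XOS functions are subadditive. We write $c(X)=\sum_{v\in X}c(v)$, and similarly for prices and weights. Let $\ln^+x=\max\{0,\ln x\}$.

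A *single-offer auction* approaches sellers one at a time and offers each at most one price $p(v)$. It then chooses a set $S$ of sellers who accepted, with $p(S)\le B$, and pays them their prices. Prices may depend on earlier responses and on random coins. The auction is *fixed-order* if the order of approach does not depend on the responses, and *adaptive-order* if it may.

Let $S^*$ maximize $f(X)-c(X)$ subject to $c(X)\le B$. Following [8, 18], an auction has ratio $\mu$ if

$$\mathbb E[f(S)-c(S)]\ge \mathbb E[f(S^*)]/\mu-\mathbb E[c(S^*)]. \tag{1}$$

The expectation is over the coins and the costs. A *prior-free* guarantee holds for every fixed cost vector. Our upper bounds give the stronger inequality

$$\mathbb E[f(S)-p(S)]\ge \mathbb E[f(O)]/\mu-\mathbb E[c(O)] \tag{2}$$

for any prescribed rule $O=O(c)$ with $c(O)\le B$. We call $f(S)-p(S)$ the *surplus*.

Inequality (2) also gives ratio $2\mu$ for the buyer's value. To see this, run the auction on $\Gamma f$ with $\Gamma\ge 2\mu B/\mathbb E[f(O)]$. In the prior-free case, use the least positive value of $f$ in place of $\mathbb E[f(O)]$.

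## 4 Two Single-Offer Auctions

Both auctions end in the same way. Among the sets of accepting sellers with total price at most $B$, they return one of maximum surplus. The parameters of each auction are local to it.

### 4.1 A Prior-Free Auction for an Arbitrary Order

Let $h\ge1$ be the least integer with $L=64^h\ge2\log_2n$, and let $\ell=4^h$. For $0\le j<L$, the *level-$j$ price* of $v$ is $p_j(v)=2^{-j}\min\{B,f(v)/2\}$. Define

$$U_j(X)=\max\{f(Y)-p_j(Y):\ Y\subseteq X,\ p_j(Y)\le B,\ c(v)\le p_j(v)\text{ for all }v\in Y\}.$$

The function $U_j$ is monotone and subadditive. The auction knows $U_j(X)$ once it has offered level $j$ to all of $X$.

**Algorithm 1.** Choose one of the following rules uniformly at random and apply it in the given order.

- **(a)** Offer level $0$ to everyone.
- **(b)** Draw one uniform level and offer it to everyone.
- **(c)** Draw one uniform level among the multiples of $h$ and offer it to everyone.
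- **(d)** Draw $\ell$ independent uniform levels. Independently make each seller a *scout* for one of these draws, with probability $1/(2\ell)$ for each, or otherwise a *follower*. Offer a scout the level of its draw. Offer a follower the level $j$ of a draw that maximizes $U_j(\text{its scouts so far})$.

### 4.2 An Adaptive-Order Auction for Independent Costs

Let $f$ be XOS and let the costs be independent. We may assume $\mathbb E[f(O)]>0$. Put

$$D=\mathbb E[f(O)]/16,\qquad \lambda=\max\{4,2D/B\},\qquad L=\lceil\log_2n\rceil+1.$$

Let $R>e^4$ solve $R(\ln R-4)=\ln(16eL)$, so that $R=\Theta(\log L/\log\log L)$ as $L\to\infty$. The *signal rate* is $s=1/(4R)$ and the *noise rate* is $t=1/(8L)$.

An *item* is a pair $i=(v,j)$ with $v\in N$ and $1\le j\le L$. Its weight, price and acceptance probability are

$$a_i=2^{1-j}D,\qquad \pi_i=2a_i/\lambda,\qquad q_i=\Pr[c(v)\le\pi_i].$$

Delete the items with $q_i=0$ and number the others in non-increasing order of weight. A set of items is *consistent* if it has at most one item per seller, and some clause $g$ satisfies $g(v)\ge a_{(v,j)}$ for all its items $(v,j)$. Subsets of consistent sets are consistent.

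**The virtual experiment.** This experiment involves no real seller. Draw mutually independent bits $X_i$, $\xi_i$ and $\eta_i$ with means $q_i$, $tq_i$ and $s$. Let $T$ be a consistent subset of $X=\{i:X_i=1\}$ of weight exactly $D$, chosen by a fixed rule. If there is none, let $T=\emptyset$.

Define bits $Z_1,Z_2,\dots$ successively. Given $Z_{<i}$, let

$$m_i=\Pr[i\in T\mid Z_{<i}],\qquad r_i=m_i/q_i.$$

Item $i$ is *enabled*, written $b_i=1$, if $r_i\le R$ and the sum of $r_{i'}$ over the earlier enabled items of the same seller is less than $R$. Otherwise $b_i=0$. Set

$$Z_i=1\iff \xi_i=1\ \text{ or }\ (i\in T\text{ and }b_i=\eta_i=1).$$

The number $z_i=\Pr[Z_i=1\mid Z_{<i}]$ is a known function of $Z_{<i}$. It lies in $(0,1)$ and satisfies

$$z_i\le q_i(t+sb_ir_i). \tag{3}$$

**Algorithm 2.**

1. Let $Y=\max\{f(v):c(v)\le\min\{B,f(v)/2\}\}$, with $\max\emptyset=0$. If $\mathbb E[Y]>D/2$, offer every seller $\min\{B,f(v)/2\}$ and select the winners.
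2. Otherwise, give each seller $v$ its own copy of $[0,1)$ and an independent uniform point $\omega_v$ in it.
3. For each item $i=(v,j)$ in order, compute $z_i$ from the bits recorded so far.
   - If $v$ has already accepted an offer, record as $Z_i$ a fresh coin of mean $z_i$.
   - Otherwise, assign to $i$ the next unused interval of $v$'s copy, of length $(z_i/q_i)\prod_{i'}(1-z_{i'})$, where $i'$ ranges over the earlier items of $v$. If the interval contains $\omega_v$, offer $v$ the price $\pi_i$. Record $Z_i=1$ if this offer is made and accepted, and $Z_i=0$ otherwise.
4. Select the winners.

**Observation 4.1.** *Step 3 is well defined and makes at most one offer per seller. The recorded string $Z$ has the same distribution as in the virtual experiment.*

*Proof.* The enabled items of a seller satisfy $\sum r_i\le2R$. By (3), its intervals have total length at most $Lt+2sR<1$. They are disjoint, so at most one contains $\omega_v$.

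Fix a binary string $\zeta$. It determines all the numbers $z_i$ and all the intervals. The event $Z=\zeta$ is then an intersection of independent events, one per seller. The probability that a seller's first $1$ is at item $i$ is $q_i$ times the interval length, namely $z_i\prod_{i'}(1-z_{i'})$. The probability that it has no $1$ is therefore the product of $1-z_i$ over its items. Its bits after the first $1$ are fresh coins. Hence $\Pr[Z=\zeta]=\prod_iz_i^{\zeta_i}(1-z_i)^{1-\zeta_i}$, as in the virtual experiment. □

**Lemma 4.1.** *For every outcome of the coins, both auctions are truthful, individually rational and budget-feasible, and have non-negative surplus.*

*Proof.* A seller's only price is fixed before it responds. Rejecting gives utility $0$, and accepting gives $0$ or $p(v)-c(v)$. Accepting exactly when $c(v)\le p(v)$ is therefore dominant and individually rational. The final selection respects the budget and may return $\emptyset$. □

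## 5 Performance Analysis

Auxiliary facts are in Appendix A, and the proofs omitted here are in Appendix B.

### 5.1 The Guarantee for an Arbitrary Order

Fix the costs and let $U^*=\max_jU_j(N)$. Guessing a level would guarantee only $U^*/L$. The first lemma improves the divisor to $O(\ell^2)=O(L^{2/3})$.

**Lemma 5.1.** *The expected surplus of Algorithm 1 is at least $U^*/(96\ell^2)$.*

The second lemma is the dichotomy described in Section 1.2.

**Lemma 5.2.** *If $c(O)\le\min\{B,2^{-h-5}f(O)\}$, then $f(O)/14\le\sum_{0\le ih<L}U_{ih}(N)+h2^hU^*$.*

**Theorem 5.1.** *For every subadditive valuation, cost vector and order, Algorithm 1 satisfies (2) with $\mu=1624L/h=O(\log n/\log\log n)$.*

*Proof.* If $c(O)>f(O)/\mu$, there is nothing to prove. Otherwise Lemma 5.2 applies. Let $A$ be the expected surplus. Rule (c) gives $\sum_iU_{ih}(N)\le4\lceil L/h\rceil A\le8LA/h$. Lemma 5.1 and the inequality $h^2\le\frac98 2^h$ give

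$$h2^hU^*\le96h2^{-h}LA\le108LA/h.$$

Hence $f(O)\le1624LA/h$. □

### 5.2 The Guarantee for an Adaptive Order

Write $V=\mathbb E[a(T)]=\sum_ia_i\mathbb E[m_i]$. We first note that the virtual solution is large enough.

**Lemma 5.3.** *If $\mathbb E[Y]\le D/2$ and $\mathbb E[c(O)]\le D$, then $V\ge D/2$.*

The next lemma is the main step. It bounds how well earlier announcements predict later members of $T$.

**Lemma 5.4.** *In the virtual experiment, $\sum_ia_i\mathbb E[m_i\ln^+r_i]\le\frac12V\ln R$.*

*Proof.* Let $I(\cdot\,;\cdot)$ denote mutual information, and let $\mathrm{kl}$ denote relative entropy between Bernoulli distributions. Put

$$\alpha_i=I(X_{>i};Z_i\mid Z_{<i}),\qquad \beta_i=I(X_i;Z_{<i}\mid X_{>i}),\qquad \Psi_i=I(X_{>i};Z_{\le i}).$$

By the chain rule, $\Psi_i=I(X_{>i};Z_{<i})+\alpha_i$ and $\Psi_{i-1}=I(X_{>i};Z_{<i})+\beta_i$. Thus $\sum_{i\le k}(\alpha_i-\beta_i)=\Psi_k\ge0$ for every $k$. The weights are non-increasing, so summation by parts gives

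$$\sum_ia_i\beta_i\le\sum_ia_i\alpha_i. \tag{4}$$

Let $\tilde q_i$ and $\tilde m_i$ be the probabilities of $X_i=1$ and of $i\in T$, conditional on $(X_{>i},Z_{<i})$. Since $T\subseteq X$, we have $\tilde m_i\le\tilde q_i$. Put $\tilde r_i=\tilde m_i/q_i$.

*A lower bound on $\beta_i$.* Since $X_i$ is independent of $X_{>i}$, we have $\beta_i=\mathbb E[\mathrm{kl}(\tilde q_i\|q_i)]$. Moreover, $\mathrm{kl}(x\|q)\ge x\ln(x/q)-x+q$. The right side is non-negative and is increasing for $x\ge q$. Treating the cases $\tilde m_i\le q_i$ and $\tilde m_i>q_i$ separately, we obtain

$$\beta_i\ge\mathbb E[\tilde m_i\ln^+\tilde r_i-\tilde m_i]. \tag{5}$$

*An upper bound on $\alpha_i$.* Let $\nu=tq_i$. Conditional on $(X_{>i},Z_{<i})$, the bit $Z_i$ has mean $\nu+x$ for some $0\le x\le s\tilde m_i$. Mutual information is at most the expected relative entropy to any fixed reference distribution, and

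$$\mathrm{kl}(\nu+x\|\nu)\le(\nu+x)\ln(1+x/\nu)\le x+x\ln(1+x/\nu).$$

Since $\ln(1+\tilde r_i/t)\le\ln(2/t)+\ln^+\tilde r_i$, it follows that

$$\alpha_i\le s\,\mathbb E[\tilde m_i\ln^+\tilde r_i+\tilde m_i\ln(16eL)]. \tag{6}$$

Let $G=\sum_ia_i\mathbb E[\tilde m_i\ln^+\tilde r_i]$. Inequalities (4)–(6) give $G-V\le sG+sV\ln(16eL)$. Since $s\le1/2$, the definition of $R$ yields

$$G\le2\bigl(1+s\ln(16eL)\bigr)V=\tfrac12V\ln R.$$

Finally, $m_i=\mathbb E[\tilde m_i\mid Z_{<i}]$ and $x\ln^+(x/q_i)$ is convex. Jensen's inequality completes the proof. □

Different items of one seller compete for its single offer. The next lemma shows that this costs only a constant factor.

**Lemma 5.5.** *In the virtual experiment, $\sum_ia_i\mathbb E[b_im_i]\ge V/4$.*

**Theorem 5.2.** *For every XOS valuation and all independent cost distributions, Algorithm 2 satisfies (2) with $\mu=2048R=O(\log\log n/\log\log\log n)$.*

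*Proof.* If $\mathbb E[c(O)]>D$, the right side of (2) is negative. If $\mathbb E[Y]>D/2$, Step 1 earns expected surplus at least $\mathbb E[Y]/2>D/4$, which suffices. In the remaining case, Lemma 5.3 gives $V\ge D/2$.

Run the auction, and then draw the variables of the virtual experiment from their conditional distribution given the recorded string $Z$. By Observation 4.1, these variables have their original joint distribution. Let $U$ consist of the items $i\in T$ for which $Z_i$ is the first $1$ of its seller.

Every item of $U$ was really offered and accepted. The sellers of $U$ have value at least $a(U)$, because $U$ is consistent. Their total price is $2a(U)/\lambda\le\min\{B,a(U)/2\}$. The auction's surplus is therefore at least $a(U)/2$.

The set $T$ has at most one item per seller. So an item $i\in T$ belongs to $U$ whenever $b_i=\eta_i=1$ and all earlier noise bits $\xi_{i'}$ of its seller are zero. Those noise bits are independent of $T$ and $\eta_i$, and some of them equals $1$ with probability at most $Lt=1/8$. Also, $\eta_i$ is independent of $(T,Z_{<i})$. By Lemma 5.5,

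$$\mathbb E[a(U)]\ge s\sum_ia_i\mathbb E[b_im_i]-\frac s8V\ge\frac s8V.$$

The expected surplus is at least $sD/32=\mathbb E[f(O)]/(2048R)$. □

## 6 Matching Lower Bounds

### 6.1 The Common Construction

Let $B=1$, let $K$ and $L$ be large integers, and let $n=K^{4L}$. Other values of $n$ are handled by adding worthless sellers. For $1\le j\le L$, put

$$q_j=K^{-j-2},\qquad k_j=K^{j+4},\qquad \gamma_j=1/(Lk_j),$$

and put $\gamma_0=2$. The costs are i.i.d. in $\{\gamma_0,\dots,\gamma_L\}$, with $\Pr[c(v)\le\gamma_j]=q_j$ for $j\ge1$.

We construct valuations $f\le1$ and compare $\mathbb E[f(S)]$ with the expectation of $\mathrm{OPT}=\max\{f(X):c(X)\le1\}$. This also bounds the welfare ratio, since (1) for the valuation $nf$ implies

$$\mathbb E[f(S)]\ge(\mathbb E[\mathrm{OPT}]-1/n)/\mu-1/n.$$

By conditioning on its coins, we may assume that the auction is deterministic.

Let $Q_j$ be the set of sellers offered a price in $[\gamma_j,\gamma_{j-1})$. These sets are disjoint. A *$j$-hit* is a seller who accepts a price below $\gamma_{j-1}$. The *$j$-mass* of an offer is its conditional probability of producing a $j$-hit. It equals $q_j$ if the seller joins $Q_j$, and is at most $q_j/K$ otherwise. Lemma A.2 bounds the number of hits in terms of the total mass.

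In both valuations, a seller contributes at most $\gamma_j$ at level $j$. A winner $v$ who is not a $j$-hit is paid at least $\gamma_{j-1}$, and $\sum_{j:\gamma_{j-1}\le p(v)}\gamma_j\le2p(v)/K$. The budget therefore gives the following.

**Observation 6.1.** *Counting only $j$-hits at each level $j$ reduces the value of the winners by at most $2/K$.*

A *level-$j$ word* is a list of $k_j$ disjoint groups of sellers, all of a prescribed size. We also write $W$ for the union of the groups of a word $W$. For a parameter $\varepsilon$, the word is *biased toward* $X\subseteq N$ if

$$|W\cap X|/|W|>|X|/n+\varepsilon.$$

An indexed family of words is a *sampler* if, for every $X$, fewer than $n$ of its words are biased toward $X$. Lemma A.3 gives a condition under which random words form a sampler.

### 6.2 Fixed Order

In this instance, the sellers chosen at higher prices determine which sellers are useful at lower prices. The levels must then be served one after another, and a fixed order forces them to share the available time.

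**Theorem 6.1.** *There are an XOS valuation and an i.i.d. cost distribution on which every fixed-order single-offer auction has ratio $\Omega(\log n/\log\log n)$.*

*Proof.* Take $K=L^3$ and $\varepsilon=1/L$, so that $n=L^{12L}$. Level-$j$ groups have size $1/q_j$. For every sequence $(T_1,\dots,T_{j-1})$ of sets with $|T_i|=k_i$, draw an independent uniform level-$j$ word $W(T_1,\dots,T_{j-1})$. For large $L$, the number of level-$j$ words is

$$M_j\le n^{2k_j/K}\le e^{\varepsilon k_j/2}.$$

By Lemma A.3, we can fix the words so that every level is a sampler.

A *path* is a sequence $(T_1,\dots,T_L)$ in which each $T_j$ consists of one seller from each group of $W_j=W(T_1,\dots,T_{j-1})$. Define the XOS valuation

$$f(S)=\max_{\text{paths}}\sum_j\gamma_j|S\cap T_j|.$$

*The optimum.* A level-$j$ group contains a seller of cost at most $\gamma_j$ with probability at least $1-1/e$. By Hoeffding's inequality, at least half the groups of a given word do so, except with probability $e^{-k_j/30}$. With probability $1-o(1)$, this holds for all words of all levels. We then build a path level by level, choosing such a seller whenever possible. Buying those sellers shows that $\mathrm{OPT}\ge1/2$.

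*Marking words.* Number the sellers in the auction's order, and let time $\tau$ be the moment after seller $\tau$'s turn. Mark a level-$j$ word at time $0$ if it is biased toward some interval of the order. Otherwise, mark it at the first time it is biased toward the current $Q_j$, if that happens. By the sampler property, at most $n^3$ words per level are marked.

With probability $1-o(1/L)$, the following two statements hold.

- **(E1)** For every level-$j$ word $W$ and interval $J$, the number of $j$-hits in $W\cap J$ is at most twice the $j$-mass of the offers to $W\cap J$, plus $\varepsilon k_j$.
- **(E2)** For every marked word $W(T_1,\dots,T_{j'-1})$ and every $j<j'$, at most $3\varepsilon k_j$ members of $T_j$ become $j$-hits after the word is marked.

Indeed, by Lemma A.2, (E1) fails with probability at most $\sum_jn^2M_je^{-\varepsilon k_j}$. For (E2), list the marked words in their order of marking. The set $T_j$ is known at the marking time, and the later offers to it have mass at most $q_jk_j\le\varepsilon k_j$. Thus (E2) fails with probability at most $L^2n^3e^{-\varepsilon k_1}$. Both bounds are $o(1/L)$, because $\varepsilon k_1=L^{14}$.

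*The auction's value.* Assume (E1) and (E2), and fix any path. Let $\sigma_j$ be the marking time of $W_j$, or $n$ if it is never marked. Put $\tau_j=\min_{j'\ge j}\sigma_{j'}$ and $\tau_{L+1}=n$. The sequence $\tau_j$ is non-decreasing. We count the $j$-hits in $T_j$ over three periods that cover the run.

1. *Up to time $\sigma_j$.* Before the last turn of this period, $W_j$ is not biased toward the current $Q_j$. The offers to $W_j$ therefore have mass at most $k_j(|Q_j|/n+\varepsilon)+1+k_j/K\le k_j(|Q_j|/n+2\varepsilon)$. By (E1), there are at most $k_j(2|Q_j|/n+5\varepsilon)$ hits.
2. *During $(\sigma_j,\tau_{j+1}]$.* If $\sigma_j>0$, then $W_j$ is biased toward no interval. By (E1), there are at most $k_j(2(\tau_{j+1}-\tau_j)/n+3\varepsilon)$ hits. If $\sigma_j=0$, the period is empty unless $j$ is the last level with $\sigma_j=0$. That one level has at most $k_j$ hits.
3. *After time $\tau_{j+1}$.* By (E2), there are at most $3\varepsilon k_j$ hits.

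Multiply by $\gamma_j$ and sum over $j$. We have $\sum_j|Q_j|\le n$, and the differences $\tau_{j+1}-\tau_j$ sum to at most $n$. The total is thus at most $16/L$. By Observation 6.1, $\mathbb E[f(S)]\le17/L$ for large $L$. Since $L=\Theta(\log n/\log\log n)$, the theorem follows. □

### 6.3 Adaptive Order

In this instance, a typical word is worth little, but some word is fully available by chance. At most levels, the auction makes too few offers to find one.

**Theorem 6.2.** *There are an XOS valuation and an i.i.d. cost distribution on which every single-offer auction has ratio $\Omega(\log\log n/\log\log\log n)$.*

*Proof.* For a large integer $h$, take $K=h^h$, $L=K^2$ and $\varepsilon=1/K$. Then $h=\Theta(\log\log n/\log\log\log n)$. At level $j$, draw $M_j=(6h)^{k_j}$ independent uniform words with groups of size $1/(hq_j)$. Thus $q_j|W|=k_j/h$.

Fix a set $X$ with $|X|\ge q_jn/2$, and draw the members of a word one at a time. Since $|W|\le q_jn/4$, each lies in $X$ with conditional probability at least $q_j/4$. So each group meets $X$ with conditional probability at least $1-e^{-1/(4h)}\ge1/(5h)$. The probability that no word has all its groups meeting $X$ is at most $\exp(-(6/5)^{k_j})\le e^{-2n}$.

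By a union bound and Lemma A.3, we can fix the words so that every level is a sampler, and every such $X$ meets all the groups of some level-$j$ word. Define

$$f(S)=\sum_j\gamma_j\max_{W\text{ of level }j}\bigl|\{\text{groups of }W\text{ that meet }S\}\bigr|.$$

This is a sum of maxima of coverage functions, so it is XOS.

*The optimum.* With probability $1-o(1)$, for every $j$ at least $q_jn/2$ sellers have cost at most $\gamma_j$. We can then cover a whole word at each level for cost at most $1/L$. Hence $\mathrm{OPT}=1$.

*The auction's value.* Mark a level-$j$ word just after the first offer that makes it biased toward the current $Q_j$. At most $n^2$ words per level are marked.

If the final $Q_j$ has size at most $n/K$, then the offers made to a word $W$ while it is unmarked have mass at most

$$q_j(2|W|/K+1)+q_j|W|/K\le4k_j/(hK).$$

By Lemma A.2, the probability that these offers have at most this mass and produce at least $12k_j/h$ hits is at most $K^{-12k_j/h}=h^{-12k_j}$. We take a union bound over all $M_j$ words.

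The offers to a word after its marking have mass at most $k_j/h$. They produce at least $3k_j/h$ hits with probability at most $e^{-k_j/h}$. Here we take a union bound only over the at most $n^2$ marked words, listed in their order of marking.

Thus, with probability $1-o(1/h)$, every word of every level with $|Q_j|\le n/K$ contains at most $15k_j/h$ hits. At most $K$ levels have $|Q_j|>n/K$, and each contributes at most $1/L$. Observation 6.1 now gives

$$f(S)\le15/h+K/L+2/K.$$

Therefore $\mathbb E[f(S)]\le16/h$ for large $h$. □

Both proofs remain valid if the auction learns each seller's exact cost after making its offer.

## 7 Conclusion and Future Work

For XOS valuations and independent costs, the optimal ratio of a single-offer auction is $\Theta(\log n/\log\log n)$ with a fixed order and $\Theta(\log\log n/\log\log\log n)$ with an adaptive order. The first bound is also the answer without a prior and for subadditive valuations.

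We have not determined the adaptive-order ratio for subadditive valuations, or for XOS valuations without an independent prior. In both cases it lies between our two bounds. It is also open whether the guarantee of Algorithm 2 can be obtained with polynomially many demand queries and cost samples.

## A Auxiliary Lemmas

These three facts follow from standard arguments, which we include for completeness.

**Lemma A.1.** *Let $\Phi$ be monotone and subadditive, with $\Phi(\emptyset)=0$ and all singleton values at most $\theta>0$. Let $X$ contain each element independently. If $\mathbb E[\Phi(X)]\ge4\theta$, then $\Pr[\Phi(X)\ge\theta]\ge1/2$.*

*Proof.* Reveal the elements in order, and stop if the revealed part of $X$ reaches value $\theta$. This happens with probability $P=\Pr[\Phi(X)\ge\theta]$. The revealed part always has value at most $2\theta$. Upon stopping, the unrevealed part has conditional expected value at most $\mathbb E[\Phi(X)]$, by independence and monotonicity. Hence $\mathbb E[\Phi(X)]\le2\theta+P\,\mathbb E[\Phi(X)]$, which gives $P\ge1/2$. □

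**Lemma A.2.** *Let $H_1,H_2,\dots$ be a finite adapted sequence of bits. Let $H$ be their sum and $C$ the sum of their conditional means given the past. Then $\Pr[H\ge2C+x]\le e^{-x}$. For $x\ge y>0$, also $\Pr[H\ge x,\ C\le y]\le(ey/x)^x$.*

*Proof.* A bit with conditional mean $u$ has conditional exponential moment $1+(e^\kappa-1)u\le\exp((e^\kappa-1)u)$. Hence $\mathbb E[\exp(\kappa H-(e^\kappa-1)C)]\le1$. Apply Markov's inequality with $\kappa=1$ and with $\kappa=\ln(x/y)$. □

**Lemma A.3.** *Draw $M$ independent uniform words, each containing $w$ sellers. If $2\varepsilon^2w\ge\ln M+2$, they form a sampler with probability at least $1-e^{-n}$.*

*Proof.* By Hoeffding's inequality for sampling without replacement [13], a word is biased toward a fixed $X$ with probability at most $e^{-2\varepsilon^2w}$. The probability that at least $n$ words are biased toward $X$ is at most $(Me^{-2\varepsilon^2w})^n\le e^{-2n}$. There are $2^n$ sets $X$. □

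## B Missing Proofs

### B.1 Proof of Lemma 5.1

Assume $U^*>0$, let level $j^*$ attain it, and put $\theta=U^*/(24\ell)$. Each rule is used with probability $1/4$, so it suffices to find one with expected surplus at least $U^*/(24\ell^2)$.

If some seller has $U_{j^*}(\{v\})>\theta$, it accepts level $0$, and rule (a) earns at least $f(v)/2>\theta/2$. If more than $L/\ell$ levels have $U_j(N)\ge\theta$, rule (b) earns at least $\theta/\ell$ in expectation.

Otherwise consider rule (d). With probability at least

$$(\ell/L)(1-1/\ell)^{\ell-1}\ge1/(e\ell^2),$$

one draw equals $j^*$ and all the other draws have $U_j(N)<\theta$. Condition on such draws.

Let $N_1$ be the shortest prefix of the order with $U_{j^*}(N_1)\ge U^*/3$, and let $N_2=N\setminus N_1$. Subadditivity gives $U_{j^*}(N_2)\ge2U^*/3-\theta\ge U^*/2$.

The scouts for $j^*$ in $N_1$ are distributed as one part of a uniform random partition of $N_1$ into $2\ell$ parts. Their expected $U_{j^*}$-value is therefore at least $U^*/(6\ell)=4\theta$. By Lemma A.1, this value reaches $\theta$ with probability at least $1/2$.

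In that event, every follower in $N_2$ is offered level $j^*$. These followers form an independent random half of $N_2$, with expected $U_{j^*}$-value at least $U^*/4$. Rule (d) thus earns at least $U^*/(8e\ell^2)\ge U^*/(24\ell^2)$. □

### B.2 Proof of Lemma 5.2

A seller in $O$ who rejects level $0$ has $f(v)<2c(v)$. These sellers have total value at most $2c(O)$.

For every other $v\in O$, let $j(v)$ be the largest level it would accept and let $d(v)=p_{j(v)}(v)$. Then $d(v)\le2c(v)+2^{1-L}\min\{B,f(O)\}$. Let $d$ be the sum of these prices. Since $n2^{1-L}\le2^{-h-4}$, we have

$$d\le3B,\qquad 2^hd\le f(O)/8.$$

If every seller of a set $X$ accepts level $j$ and $p_j(X)\le3B$, then

$$f(X)\le p_j(X)+7U_j(N). \tag{7}$$

To see this, start with singletons and repeatedly merge two parts of price at most $B/2$. This leaves at most seven parts, each affordable, and subadditivity gives (7).

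Let $O_i=\{v:ih\le j(v)<(i+1)h\}$. If $d(O_i)\le2^{-h}d$, then $p_{ih}(O_i)\le2^hd(O_i)\le3B$, and we apply (7) to $O_i$ at level $ih$. At most $2^h$ sets $O_i$ remain. Split each into its $h$ levels, and apply (7) to each part at its own level. Summing gives

$$f(O)\le2c(O)+2^hd+7\sum_iU_{ih}(N)+7h2^hU^*.$$

The first two terms total less than $f(O)/2$, which proves the lemma. □

### B.3 Proof of Lemma 5.3

Let $\Phi(J)$ be the maximum weight of a consistent subset of an item set $J$. This function is monotone and subadditive, with singleton values at most $D$.

*The real costs.* For each cost vector, choose a clause $g$ with $g(O)=f(O)$. We discard three classes of sellers from $O$.

1. Sellers with $g(v)<\lambda c(v)$ contribute at most $\lambda c(O)\le4c(O)+2D$. In expectation this is at most $6D$.
2. Sellers with $g(v)<D/n$ contribute at most $D$.
3. Every remaining seller with $g(v)>D$ is *large*, meaning that $f(v)>D$ and $c(v)\le\min\{B,f(v)/2\}$. By Markov's inequality for $Y$, no seller is large with probability at least $1/2$. Independence then gives
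$$\mathbb E[Y]\ge\sum_vf(v)\Pr[v\text{ is the only large seller}]\ge\tfrac12\sum_vf(v)\Pr[v\text{ is large}].$$
So this class contributes at most $D$ in expectation.

The surviving sellers have expected total $g$-weight at least $16D-8D=8D$. Give each the item $i$ with $a_i\le g(v)<2a_i$. Then $c(v)\le g(v)/\lambda<\pi_i$, and these items form a consistent set. Hence $J(c)=\{i=(v,j):c(v)\le\pi_i\}$ satisfies $\mathbb E[\Phi(J(c))]\ge4D$.

*Independent items.* Replace the items of $J(c)$ by those of $X$, one seller at a time. Fix the items of all other sellers and a threshold $x$. A consistent set uses at most one item of the current seller. So either $\Phi\ge x$ already holds, or it holds exactly when some item of a fixed set $F$ of this seller's items is present.

Under the real cost, the presence events are nested, so this has probability $\max_{i\in F}q_i$. Under independent bits, its probability is at least as large. No replacement decreases $\mathbb E[\Phi]$, and so $\mathbb E[\Phi(X)]\ge4D$.

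By Lemma A.1, $\Phi(X)\ge D$ with probability at least $1/2$. All weights have the form $2^{1-j}D$. Adding the items of a consistent set of weight at least $D$ in non-increasing order of weight therefore reaches exactly $D$. Hence $V\ge D/2$. □

### B.4 Proof of Lemma 5.5

By Lemma 5.4, $\sum_ia_i\mathbb E[m_i\mathbf 1\{r_i>R\}]\le V/2$. It suffices to show, for every seller and every string $Z$, that the enabled items carry at least half of the sum of $a_im_i$ over that seller's items with $r_i\le R$.

Put $u_i=a_iq_i$, so that $a_im_i=u_ir_i$. From one item of a seller to the next, $u_i$ decreases by a factor of at least two.

Suppose some item with $r_i\le R$ is not enabled, and let $k$ be the seller's last enabled item. All such disabled items come after $k$, and the enabled items satisfy $\sum r_i\ge R$. The enabled items therefore carry at least $u_kR$. The disabled items with $r_i\le R$ carry at most $R(u_k/2+u_k/4+\cdots)\le u_kR$. □
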